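# Fast Approximate Multipoint Evaluation by Multiplications Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F\in\mathbb C[x]$ have degree $n$ and 1-norm at most $2^\tau$, and let $x_1,\dots,x_n$ be complex points of modulus at most $2^\Gamma$, where $\tau,\Gamma\ge1$ and all data are given by approximation oracles. Kobel and Sagraloff proved that the values $F(x_j)$ can be computed to absolute error $2^{-L}$ with $\tilde O(n(L+\tau+n\Gamma))$ bit operations, reading the input to $L+O(\tau+n\Gamma+n\log n)$ bits after the binary point.

We give a short proof of this theorem whose only external ingredient is fast integer multiplication. After one rescaling, the computation consists of $O(\log n)$ rounds of truncated products of polynomials of norm at most 2. One inequality for the error of a product then controls the whole algorithm, and no analysis of numerical polynomial division is needed.

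**Keywords**

multipoint evaluation, approximate arithmetic, bit complexity, subproduct tree, truncated product

## 1. Introduction

We are given a polynomial $F\in\mathbb C[x]$ of degree at most $n\ge1$, points $x_1,\dots,x_n\in\mathbb C$, and an integer $L\ge0$. The task is to find $\tilde y_1,\dots,\tilde y_n$ with $|\tilde y_j-F(x_j)|\le2^{-L}$. An oracle supplies dyadic approximations of the coefficients and the points, and we pay only for reading them. We are also given positive integers $\tau$ and $\Gamma$ with $\|F\|\le2^\tau$ and $|x_j|\le2^\Gamma$. Throughout, $\|\cdot\|$ is the sum of the moduli of the coefficients, logarithms are binary, and $\tilde O(\cdot)$ suppresses polylogarithmic factors.

Running Horner's rule at each point takes $\tilde O(n^2(L+\tau+n\Gamma))$ bit operations. Kobel and Sagraloff [7, Theorem 9] save a factor of $n$ by running the remainder tree of Moenck and Borodin [9] in approximate arithmetic. Most of their proof concerns division with remainder. It combines Schönhage's numerical division algorithm [13], a perturbation theorem for polynomial roots, and contour integral estimates for the quotient. It then tracks norms and precisions through the subproduct tree and the remainder tree.

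Bounds of this kind have been proved several times. Ritzmann [12] treated points of modulus below $1/(3n)$, and van der Hoeven [5, Lemma 11] analysed the classical algorithm in the unit disk; for these two works we rely on the account in [10]. A comparable estimate appears in Kirrinnis' work on partial fractions [6]. Kobel and Sagraloff later gave a simpler treatment of the division step [8], and Pan and Tsigaridas [11] based that step on the inversion of triangular Toeplitz matrices. Both of these later proofs first establish a theorem on approximate division and then apply it down the tree. Moroz [10] obtains the stronger bound $\tilde O(n(L+\tau))$ in the unit disk, but uses the theorem considered here as a subroutine. Ghosh et al. [3] reach a running time with exponent $1+o(1)$, also in several variables, through multipoint evaluation over finite fields.

Our proof removes the division theorem altogether. The value $F(x_j)$ is a coefficient of a power series with denominator $1-x_jz$. We multiply these denominators in a tree, and then continue the tree upward with the rule $g\mapsto g(2-g)$ until the root equals $1$ modulo $z^{n+1}$. Nothing is left to invert at the root, and each step back down is a multiplication. One initial rescaling puts every denominator within distance $1/2$ of $1$. All operands then have norm at most 2, so the error bound grows by a factor of 6 per round, and a single working precision serves throughout.

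The ingredients are known. Descending a subproduct tree by multiplications, after one series division at the root, is the transposed algorithm of Bostan, Lecerf and Schost [2]; see also Bernstein's scaled remainder trees [1]. Multiplying numerator and denominator by $2-g$ is Goldschmidt's iteration [4]. Points of modulus $O(1/n)$ occur in [12], and a rescaling to this range is used inside each division in [7, Corollary 8]. Approximating polynomial products through integer multiplication goes back to Schönhage [13]. Our contribution is to combine these ideas so that the error analysis reduces to one induction.

Section 2 contains the complete proof. In Section 3, we deduce that $L+\tau+n\Gamma+\log n+4$ bits of input precision suffice.

## 2. Approximate Multipoint Evaluation without Division

Let $N=2^k$ be the least power of two exceeding $n$, so that $N\le2n$. We compute in the ring
$$\mathcal A:=\mathbb C[z]/(z^{n+1}),$$
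whose elements we identify with polynomials of degree at most $n$. An element with constant term 1 is invertible. For $h=\sum_dh_dz^d\in\mathcal A$, let
$$\operatorname{top}_m(h):=\sum_{d>n-m}h_dz^d .$$
In particular, $\operatorname{top}_m(h)=h$ for $m>n$. Deleting terms cannot increase the norm, and hence
$$\|gh\|\le\|g\|\,\|h\|\quad\text{and}\quad\|\operatorname{top}_m(h)\|\le\|h\|\qquad\text{for all }g,h\in\mathcal A.$$

Given $f\in\mathcal A$ and $a_1,\dots,a_N\in\mathbb C$, we will compute, for every $j$, the coefficient $c_j$ of $z^n$ in $f/(1-a_jz)$. This is an evaluation problem, because the geometric series gives
$$c_j=\sum_{d=0}^nf_{n-d}\,a_j^d. \tag{1}$$

**Algorithm 1 (Evaluation by truncated products).** Take a complete binary tree with $N$ leaves, occupying levels $0,\dots,k$. Above it, attach a path with one node on each of the levels $k+1,\dots,2k$. The node on level $2k$ is the root.

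1. *Going up.* At the $j$-th leaf $v$, put $g_v:=1-a_jz$. For a node $v$ with parent $u$, put
$$q_v:=\begin{cases}g_w&\text{if $v$ has a sibling $w$,}\\ 2-g_v&\text{otherwise,}\end{cases}\qquad\qquad g_u:=g_v\,q_v .$$
Two siblings define the same $g_u$.

2. *Going down.* Put $r_{\rm root}:=f$. For a node $v$ on level $i$ with parent $u$, put
$$r_v:=\operatorname{top}_{2^i}(r_u\,q_v).$$

3. For each leaf $v$, return the coefficient of $z^n$ in $r_v$.

**Lemma 2 (Correctness).** *For every node $v$ on level $i$, we have $r_v=\operatorname{top}_{2^i}(f/g_v)$. In particular, the $j$-th leaf returns $c_j$.*

*Proof.* By induction on $i$, the polynomials $g_v$ and $q_v$ have constant term 1 and degree at most $2^i$. In each of the $k$ steps along the path,
$$1-g_u=(1-g_v)^2. \tag{2}$$
Thus $1-g_{\rm root}$ is the $N$-th power of a multiple of $z$, which vanishes in $\mathcal A$. So $g_{\rm root}=1$, and the claim holds at the root.

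Suppose that it holds at the parent $u$ of $v$. Then $f/g_u-r_u$ has only terms of degree at most $n-2^{i+1}$. Multiplying by $q_v$, we see that $f/g_v-r_uq_v$ has only terms of degree at most $n-2^i$. All of these are deleted by $\operatorname{top}_{2^i}$. ∎

### 2.1. A Single Approximate Product

Let $\mu(b)$ bound the cost of multiplying two $b$-bit integers, where, as usual, $\mu(b)/b$ is nondecreasing and $\mu(O(b))=O(\mu(b))$. By [14], we may take $\mu(b)=O(b\log b\log\log b)$.

Fix a working precision $p\ge1$ and put $\varepsilon:=N2^{-p}$. We call $h\in\mathcal A$ a *fixed-point polynomial* if $2^ph$ has Gaussian integer coefficients. To *round* an element of $\mathcal A$ is to replace the real and imaginary part of each coefficient by a nearest multiple of $2^{-p}$. This changes each coefficient by at most $2^{-p}/\sqrt2$, and hence the element by at most $\varepsilon$ in norm. Zero coefficients remain zero.

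**Lemma 3 (Rounded product).** *Let $g,h\in\mathcal A$ have norm at most 2. Let $\tilde g,\tilde h$ be fixed-point polynomials within distance $\delta$ of $g,h$, respectively, where $\varepsilon\le\delta\le1$. Then, for every $m$, rounding $\operatorname{top}_m(\tilde g\tilde h)$ gives a polynomial within distance $6\delta$ of $\operatorname{top}_m(gh)$.*

*If $\tilde g$ and $\tilde h$ are each given as a block of at most $D\le2^p$ consecutive coefficients, all others being zero, this computation takes $O(\mu(Dp))$ bit operations.*

*Proof.* We have $\|\tilde g\|,\|\tilde h\|\le3$, and
$$\|\tilde g\tilde h-gh\|\le\|\tilde g-g\|\,\|\tilde h\|+\|g\|\,\|\tilde h-h\|\le5\delta .$$
Truncation does not increase this error, and rounding adds at most $\varepsilon\le\delta$.

The cost bound is Kronecker substitution. Multiply both blocks by $2^p$ and separate real from imaginary and positive from negative parts. This leaves 16 products of polynomials of degree less than $D$ with integer coefficients in $[0,2^{p+2})$. The coefficients of these products are less than $2^{3p+4}$. Each product can therefore be read off from one integer multiplication after substituting $z=2^{3p+4}$. ∎

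### 2.2. A Uniform Bound on the Operands

**Lemma 4.** *If $\|f\|\le1$ and $|a_j|\le1/(4N)$ for all $j$, then all polynomials $g_v$, $q_v$ and $r_v$ in Algorithm 1 have norm at most 2.*

*Proof.* Up to level $k$, each $g_v$ is a product of at most $N$ factors $1-a_jz$. Expanding the product gives
$$\|1-g_v\|\le\Bigl(1+\frac1{4N}\Bigr)^N-1<e^{1/4}-1<\frac12 .$$
By (2), the bound $\|1-g_v\|<1/2$ persists along the path. Hence $g_v$ and $2-g_v$ have norm at most $3/2$, and $1/g_v=\sum_{t\ge0}(1-g_v)^t$ has norm at most 2. Lemma 2 now gives $\|r_v\|\le\|f/g_v\|\le2$. ∎

### 2.3. Error and Complexity Analysis

We can now prove the theorem of Kobel and Sagraloff [7, Theorem 9].

**Theorem 5.** *Let $n,\tau,\Gamma\ge1$ and $L\ge0$ be integers. Let $F\in\mathbb C[x]$ have degree at most $n$ and $\|F\|\le2^\tau$, and let $x_1,\dots,x_n\in\mathbb C$ have modulus at most $2^\Gamma$. Given approximation oracles for these data, we can compute $\tilde y_1,\dots,\tilde y_n$ with $|\tilde y_j-F(x_j)|\le2^{-L}$ in*
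$$\tilde O(n(L+\tau+n\Gamma))$$
*bit operations. The coefficients and the points are needed to $L+\tau+n\Gamma+O(n\log2n)$ bits after the binary point.*

*Proof.* Write $F=\sum_dF_dx^d$, set $x_j:=0$ for $n<j\le N$, and define
$$s:=\Gamma+k+2,\qquad a_j:=2^{-s}x_j,\qquad f:=2^{-\tau}\sum_{d=0}^nF_d\,(2^{-s}z)^{n-d}.$$
These data satisfy the hypotheses of Lemma 4, and (1) gives
$$F(x_j)=2^{\tau+ns}c_j. \tag{3}$$
We run Algorithm 1 on fixed-point polynomials, rounding after every product, with the precision
$$p:=L+\tau+ns+12k .$$

*Input.* Request each $F_d$ and $x_j$ with error at most $2^{-p-2}$, scale as above, and round. All scaling factors are powers of two and at most 1, so each resulting coefficient has error at most $2^{-p-2}+2^{-p}/\sqrt2<2^{-p}$. We therefore know $f$ and the leaf polynomials to within $\varepsilon$. The precision demand is $p+2$, which is of the stated size.

*Error.* The algorithm has $4k$ rounds of products, $2k$ going up and $2k$ going down. Forming $2-g_v$ requires no rounding and does not change the size of the error. Since $6^4<2^{11}$,
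$$6^{4k}\varepsilon\le2^{12k-p}=2^{-L-\tau-ns}\le1. \tag{4}$$
By Lemma 4 and (4), we may apply Lemma 3 in round $t$ with $\delta=6^{t-1}\varepsilon$. By induction, every polynomial computed in the first $t$ rounds is within $6^t\varepsilon$ of its exact counterpart. The outputs $\tilde c_j$ thus satisfy $|\tilde c_j-c_j|\le2^{-L-\tau-ns}$. By (3), the numbers $\tilde y_j:=2^{\tau+ns}\tilde c_j$ have the required accuracy.

*Cost.* Fix a level $i<2k$ and put $m:=\min(2^i,N)$. There are $N/m$ nodes $v$ on this level, and each accounts for at most two products, $g_vq_v$ and $r_uq_v$. Each factor occupies at most $2m$ consecutive coefficients, and we store only these. For $g_v$ and $q_v$ this follows from the degree bound $\min(2^i,n)$, which rounding preserves. For $r_u$ it follows from the truncation.

By Lemma 3, the level costs $O((N/m)\,\mu(mp))=O(\mu(Np))$ bit operations. Reading, scaling and writing cost $O(Np)$. The total is
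$$O(k\,\mu(Np))=\tilde O(n(L+\tau+n\Gamma)).\qquad∎$$

*Remark 6.* If $2^\tau$ bounds only the individual coefficients of $F$, then $\|F\|\le2^{\tau+k}$. Both asymptotic bounds in Theorem 5 remain valid.

## 3. Applications

Theorem 5 can replace [7, Theorem 9] in the applications to interpolation, Taylor shifts and root refinement given in [7, Section 3]. We add one consequence for the oracle: the term of order $n\log n$ is needed only in the working precision, and can be removed from the precision demand.

**Corollary 7.** *Under the hypotheses of Theorem 5, the same accuracy and asymptotic cost can be achieved when the coefficients and the points are known only to $\ell:=L+\tau+n\Gamma+k+3$ bits after the binary point, where $k=\lfloor\log n\rfloor+1$.*

*Proof.* Let $\hat F$ and $\hat x_j$ be dyadic approximations with error at most $\eta:=2^{-\ell}$ in each of the $n+1$ coefficients and in each point. Put $R:=2^\Gamma+\eta$. Since $n\eta\le1/2$, we have $R^n\le2^{n\Gamma}(1+\eta)^n\le2^{n\Gamma+1}$. The disk $|x|\le R$ contains $x_j$ and $\hat x_j$, and on it $|\hat F-F|\le N\eta R^n$ and $|F'|\le N2^\tau R^n$. Therefore
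$$|\hat F(\hat x_j)-F(x_j)|\le N\eta R^n(1+2^\tau)\le2^{k+\tau+n\Gamma+2-\ell}=2^{-L-1}.$$
Now apply Theorem 5 to the exactly known data $\hat F$ and $\hat x_j$, with parameters $L+1$, $\tau+1$ and $\Gamma+1$. ∎
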